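# A Logarithmic Threshold in the Embedding Dimension for Simultaneous Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous model selection (SMS) embeds a graph in a deliberately large dimension $D$, then uses BIC to choose both the latent dimension and the number of clusters. We ask how large $D$ may be. For dense stochastic block models there is a sharp threshold at $D=c_*\log n$, with $c_*$ explicit. Below it, SMS over any bounded range of candidate models is consistent, with no assumption on the law of the embedded points. Above it, SMS cuts blocks in two, and we find the limit of the selected number of clusters. The cause is a dependence of order $n^{-1/2}$ between the informative coordinates of a vertex and the variance of its redundant coordinates. We compute this dependence, and show that it is the only departure from the conjectured Gaussian model that moments of bounded degree can detect beyond sampling error.

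*Keywords:* Adjacency spectral embedding, stochastic block model, BIC, edge eigenvectors.

## 1 Introduction

Spectral clustering of a graph requires a dimension $d$ and a number of clusters $K$. Yang, Priebe, Park and Marchette (2021) choose both at once. They embed the graph in $D$ dimensions, where $D$ is only an upper bound on $d$. They then compare, by BIC, Gaussian mixtures in which the last $D-d$ coordinates of each component are centered, spherical and independent of the first $d$. Their model for these redundant coordinates is a conjecture based on simulation, and their consistency theorem assumes that the rows are an i.i.d. sample from it. Sanna Passino and Heard (2020) build a Bayesian method on the same model. One attraction of the approach is that $D$ may overshoot widely. The connectome study of Yang et al. takes $D=100$ on about 760 vertices.

We ask how far $D$ may overshoot when the rows come from an actual graph. The answer is a constant times $\log n$. A vertex that happens to have more edges than its block predicts is displaced in the informative coordinates, and the same edges inflate its redundant coordinates. The effect is of order $n^{-1/2}$ and does not appear in the covariance matrix. However, it has the same sign in every redundant coordinate. Splitting a block therefore gains log-likelihood in proportion to $D$, while BIC charges a multiple of $\log n$.

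The informative coordinates obey a central limit theorem (Athreya et al., 2016; Tang and Priebe, 2018). Work on overshooting has concerned consistency of the clustering or of the latent positions (Fishkind et al., 2013; Taing and Levin, 2026). The latter paper proves delocalization of the redundant eigenvectors for homogeneous noise, and conjectures it for heterogeneous noise. Gaussianity of finitely many eigenvector entries is known for generalized Wigner matrices (Knowles and Yin, 2013; Bourgade and Yau, 2017), with rate $n^{-1/2+\epsilon}$ for smooth entry distributions (Benigni and Lopatto, 2026). It is also known at the spectral edge of Erdős–Rényi graphs (He et al., 2025). For more general ensembles, Erdős et al. (2026) show that quadratic forms of eigenvectors still fluctuate on the scale $n^{-1/2}$ at a regular edge.

These results do not determine what BIC does. That requires all joint empirical moments of the informative and redundant columns to within $o(\sqrt{\log n/n})$, so no factor $n^\epsilon$ can be lost. Theorem 1 below gives them to within $O_P(n^{-1/2})$.

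The proofs use the local law of Ajanki et al. (2017), the variational description of the spectral edge of Lehner (1999), the cumulant expansion of Khorunzhy et al. (1996), discrete integration by parts (Privault, 2008), and infinitesimal rotations as in Stein's method (Meckes, 2008). The sensitivity of overfitted normal mixtures to third moments is familiar from the i.i.d. theory (Kasahara and Shimotsu, 2015; Ho and Nguyen, 2016).

Section 2 fixes the setting. Section 3 describes the distribution of the embedding, and Section 4 gives the threshold. Section 5 contains examples and Section 6 concludes. The main proofs are in the Appendix.

## 2 Background

### 2.1 Stochastic block model and extended embedding

Fix a positive semidefinite matrix $B\in(0,1)^{K_0\times K_0}$ of rank $d_0$ with distinct rows. Write $B_{kl}=\nu_k^T\nu_l$ with $\nu_k\in\mathbb R^{d_0}$. Vertex $i$ lies in block $\tau_i$. Block $k$ has $n_k=\pi_kn$ vertices, and each $\pi_k$ has a positive limit. Random memberships are covered by conditioning. The entries $A_{ij}$, $i\le j$, of the symmetric adjacency matrix are independent Bernoulli$(B_{\tau_i\tau_j})$ variables. The matrix $X$ has rows $\nu_{\tau_i}^T$.

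**Definition 1 (Extended adjacency spectral embedding).** The columns of $\hat Z\in\mathbb R^{n\times D}$ are the unit eigenvectors of the $D$ largest eigenvalues of $A$, each multiplied by the square root of its eigenvalue. We write $\hat Z=[\hat X\,|\,\hat Y]$, where the *informative* part $\hat X$ has $d_0$ columns and the *redundant* part $\hat Y$ has $r=D-d_0$ columns.

Throughout, $d_0\le D\le n^{o(1)}$. The signs of the columns of $\hat Y$ are chosen by independent fair coins, which has no effect on SMS.

### 2.2 The selection rule

Let $\mathcal F_{d,K}$ be the family of Yang et al., consisting of the mixtures
$$
\sum_{j=1}^K w_j\,N\big((\mu_j,0),\ \tilde\Sigma_j\oplus\sigma_j^2I_{D-d}\big),\qquad \mu_j\in\mathbb R^d .
$$
The likelihood is unbounded unless the parameters are restricted, and Yang et al. assume compactness. We use a scale-free restriction in the manner of Hathaway (1985). Every weight is at least $1/L$, and every component covariance is at most $L$ times any other in the positive semidefinite order. Here $L$ is any sufficiently large constant.

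Let $\ell(d,K)$ be the supremum of the log-likelihood of the rows of $\hat Z$. Put
$$
\mathrm{BIC}(d,K)=2\ell(d,K)-(K\kappa(d)-1)\log n,\qquad \kappa(d)=1+\tfrac12d(d+3)+1_{d<D}.
$$
SMS returns the maximizer $(\hat d,\hat K)$ over $d\le\min(D,d_{\max})$ and $K\le K_{\max}$, for constants $d_{\max}\ge d_0$ and $K_{\max}\ge 2K_0$. The cap $d_{\max}$ is our addition. It is no restriction when $D$ is bounded, and our inconsistency result does not need it.

## 3 Distribution of the Extended Adjacency Spectral Embedding

Products and quotients of vectors in $\mathbb R^{K_0}$ are taken entrywise. Put
$$
s_{kl}=B_{kl}(1-B_{kl}),\qquad (Sw)_k=\sum_l s_{kl}\pi_lw_l,\qquad (w,w')=\sum_k\pi_kw_kw'_k .
$$
Section 7.1 shows that there is a unique positive solution $(\lambda_*,x,v)$ of
$$
1/x+Sx=\lambda_*,\qquad v=x^2Sv,\qquad (v,1)=1. \tag{1}
$$
With $\check\nu_l=(\sum_k\pi_k\nu_k\nu_k^T)^{-1}\nu_l$, define
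$$
\Sigma_k=\sum_l\pi_ls_{kl}\check\nu_l\check\nu_l^T,\qquad \rho_{kl}=x_k^2\frac{v_l}{v_k}+2x_kx_l,
$$
$$
\beta_k=\Sigma_k^{-1/2}\sum_l\pi_ls_{kl}(1-2B_{kl})\rho_{kl}\check\nu_l,\qquad \gamma_k=\tfrac12\pi_k|\beta_k|^2 .
$$
All of these are continuous in $\pi$. We align the informative part with $X$ by setting $\tilde X=\hat X\hat X^TX(X^TX)^{-1}$. For $i$ in block $k$, the standardized row is
$$
z_i=(z_i',z_i'')=\Big(\sqrt n\,\Sigma_k^{-1/2}(\tilde X_i-\nu_k),\ \ n^{1/4}(\lambda_*v_k)^{-1/2}\hat Y_i\Big).
$$
Write $\langle p\rangle_k$ for the average of $p(z_i)$ over block $k$. Write $\mathbf E$ for expectation over a standard Gaussian vector $z=(z',z'')$, and $\mathbb E$ for expectation over the graph and the signs.

**Theorem 1 (Second-order law of the embedding).** *Let $p=p_n$ be deterministic polynomials on $\mathbb R^D$ of bounded degree, with $\mathbf Ep^2\le1$. Then*
$$
\langle p\rangle_k=\mathbf E\left[p(z)\left(1+\frac{(\beta_k^Tz')(|z''|^2-r)}{2\sqrt n}\right)\right]+O_P(n^{-1/2}).
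$$

To first order this is the conjectured model, with redundant variance $\lambda_*v_k/\sqrt n$ in block $k$. The correction acts as if that variance were multiplied by $1+\beta_k^Tz_i'/\sqrt n$ at vertex $i$. Its size is of order $\sqrt{r/n}$, while the error term does not grow with $r$.

## 4 Simultaneous Model Selection

Let $\gamma_{(1)}\ge\dots\ge\gamma_{(K_0)}$ be the ordered limits of the $\gamma_k$, and set $\gamma_{(k)}=0$ for $k>K_0$.

**Theorem 2 (Maximized likelihood).** *Fix $d\le D$ and $K\le K_{\max}$. If $d\ge d_0$ and $K\ge K_0$, then*
$$
2\big(\ell(d,K)-\ell(d_0,K_0)\big)=r\sum_{k=1}^{K-K_0}\gamma_{(k)}+o_P(r+\log n).
$$
*Otherwise $\ell(d,K)\le\ell(d_0,K_0)-\sqrt n$ with probability tending to one.*

Put $\kappa_0=2+d_0(d_0+3)/2$ and $c_*=\kappa_0/\gamma_{(1)}$.

**Theorem 3 (Threshold in the embedding dimension).**

*a) Suppose $D/\log n\to c\in[0,\infty)$. Then $\hat d\overset p\to d_0$. If $c\gamma_{(k)}\ne\kappa_0$ for every $k$, then*
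$$
\hat K\overset p\longrightarrow K_0+\#\{k:\ c\gamma_{(k)}>\kappa_0\}.
$$
*In particular, SMS is consistent when $c<c_*$.*

*b) Suppose $\liminf D/\log n>c_*$. Then $\mathbb P[(\hat d,\hat K)=(d_0,K_0)]\to0$, with or without the cap $d_{\max}$.*

**Proof.** By Theorem 2, pairs with $d<d_0$ or $K<K_0$ are selected with probability tending to zero. In a), the remaining pairs satisfy
$$
\frac{\mathrm{BIC}(d,K)-\mathrm{BIC}(d_0,K_0)}{\log n}=c\sum_{k\le K-K_0}\gamma_{(k)}-K\kappa(d)+K_0\kappa(d_0)+o_P(1).
$$
Since $\kappa$ is strictly increasing, the maximizer is as stated. In b), the pair $(d_0,K_0+1)$ beats $(d_0,K_0)$. ∎

Yang et al. also propose SMS-Reduced, which keeps $\hat d$, discards the other coordinates and selects $K$ again. Applying a) twice, the second time with $D=d_0$, gives the following.

**Corollary.** *Under the conventions of Section 2.2, SMS-Reduced is consistent for $(d_0,K_0)$ whenever $D=O(\log n)$.*

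## 5 Examples

The threshold is finite whenever some row $k$ of $B$ has all entries below $1/2$. Indeed, the vector $(\sum_m\pi_m\nu_m\nu_m^T)\nu_k$ has inner product $B_{kl}>0$ with $\check\nu_l$, so $\beta_k\neq0$. If $B$ has full rank, then
$$
\gamma_k=\frac{\pi_k}2\sum_l\pi_ls_{kl}(1-2B_{kl})^2\rho_{kl}^2 .
$$

**One block.** For the Erdős–Rényi graph with edge probability $p$,
$$
\gamma=\frac{9(1-2p)^2}{2p(1-p)},\qquad c_*=\frac{8p(1-p)}{9(1-2p)^2}.
$$
At $p=0.1$, SMS reports two clusters in this structureless graph as soon as $c>1/8$.

The factor $9$ has a heuristic explanation. At a vertex whose degree is $\alpha$ times the mean, the local spectral measure of Alt et al. (2021) has relative weight $\alpha/(2-\alpha)^2$ at the spectral edge. The derivative of this weight at $\alpha=1$ is $3$.

**Two blocks.** Yang et al. simulate $B=\begin{bmatrix}0.2&0.1\\0.1&0.25\end{bmatrix}$ with equal block proportions. Solving (1) gives
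$$
\lambda_*\approx0.730,\qquad x\approx(2.507,2.894),\qquad v\approx(0.725,1.275),\qquad \gamma\approx(7.26,6.38).
$$
Here $\kappa_0=7$. The limit of $\hat K$ moves from $2$ to $3$ at $c\approx0.96$, and to $4$ at $c\approx1.10$.

## 6 Conclusion

The Gaussian model for the extended embedding is accurate enough for BIC up to $c_*\log n$ dimensions, and no further. Just beyond that point the dimension is still estimated correctly, but the number of clusters is not. This favors SMS-Reduced over SMS when the upper bound is generous.

Our results are asymptotic, concern dense graphs, and assume that the likelihood is maximized globally. We have not proved consistency when the range of candidate dimensions itself grows with $n$.

## 7 Appendix

### 7.1 Preliminaries

Put $M=A/\sqrt n$ and $H=M-\mathbb EM$. Write $\mathbb EM=U\Theta U^T$, where $U$ has $d_0$ orthonormal columns and $\Theta\asymp\sqrt n$. We call the top $d_0$ eigenvalues of $M$ *outliers* and denote their spectral projection by $\hat\Pi$. The other eigenpairs are $(\lambda_a,y_a)$, with $\lambda_1\ge\lambda_2\ge\cdots$.

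Let $\Pi_k$ be the coordinate projection onto block $k$, and let $u_k$ be the indicator vector of that block divided by $\sqrt n$. A vector $\alpha\in\mathbb R^{K_0}$ also denotes the matrix $\sum_k\alpha_k\Pi_k$, and we write $x_i=x_{\tau_i}$ and $s_{ij}=s_{\tau_i\tau_j}$. We call $\alpha$ *centered* if it is bounded and $(\alpha,v)=0$.

Let $m$ solve $-1/m=\zeta+Sm$ with $\operatorname{Im}m>0$. Let $\lambda_*$ be the right endpoint of the associated spectral density, and put $x=-m(\lambda_*)>0$. We use the following results of Ajanki et al. (2017): Theorems 1.13 and 4.1, Corollaries 1.10 and 1.11, and the fluctuation averaging theorem. They apply uniformly to block-constant variance profiles bounded above and below.

First, $|m(\zeta)+x|\le C|\zeta-\lambda_*|^{1/2}$ near $\lambda_*$. Second, there is a sequence $\varphi=n^{o(1)}$ with $\varphi\ge D\log n$ for which the following holds. Write $\tilde O(t)$ for $O(\varphi^Ct)$, and put
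$$
\Psi=n^{-1/3},\qquad\eta=\varphi^3n^{-2/3},\qquad\zeta=\lambda_*+\mathrm i\eta,\qquad G^0=(H-\zeta)^{-1}.
$$
Then, outside an event of probability smaller than every power of $n$:

* **(F1)** $\|H\|\le C$, and the top $D+2$ eigenvalues of $H$ are within $\eta/4$ of $\lambda_*$. For $t\ge\sqrt\eta$, at most $Cnt^3$ eigenvalues exceed $\lambda_*-t^2$.
* **(F2)** $u^TG^0w=-u^Txw+\tilde O(\Psi)$ for $u,w\in\{e_i,u_k\}$.
* **(F3)** The block averages of $1/G^0_{ii}+\zeta+n^{-1}\sum_js_{ij}G^0_{jj}$ are $\tilde O(\Psi^2)$.

We may also assume, by Hoeffding's inequality, that $e_i^THu_k$, $u_l^THu_k$ and $\sum_jH_{ij}^2x_j-(Sx)_i$ are $\tilde O(n^{-1/2})$. The Davis–Kahan theorem gives $\|\hat\Pi-UU^T\|=O(n^{-1/2})$. Pointwise estimates below refer to this good event. Every integrand will be bounded by a power of $n$, so the complement is negligible.

We next verify (1). If $x'>0$, then
$$
1/x'+Sx'\le\lambda\quad\Longrightarrow\quad\lambda_*\le\lambda. \tag{2}
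$$
Indeed, the iterates of $w\mapsto1/(\lambda-Sw)$ started at $0$ stay below $x'$. They increase to the moment series of $-m(\lambda)$, which therefore converges.

Since $1/x+Sx=\lambda_*$, (2) shows that no $w$ has $(S-x^{-2})w<0$. By Gordan's alternative and the Perron–Frobenius theorem, the kernel of $S-x^{-2}$ is spanned by a positive vector $v$. This operator is self-adjoint for $(\cdot,\cdot)$, so its range consists of the centered vectors. Finally, for any solution of (1), $x$ is the unique minimizer of the strictly convex function $x'\mapsto(v,1/x'+Sx')$. Comparing two solutions in this way gives uniqueness.

Put $G=(M-\zeta)^{-1}$ and $\Lambda=|M-\zeta|$, so that $\operatorname{Im}G=\eta\Lambda^{-2}$. Call $a$ an *edge index* if $|\lambda_a-\lambda_*|\le\eta$. By interlacing there are $\tilde O(1)$ edge indices, and they include $1,\dots,r+2$. In the identity
$$
G=G^0-G^0U(\Theta^{-1}+U^TG^0U)^{-1}U^TG^0, \tag{3}
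$$
the inverted matrix is $-U^TxU+\tilde O(\Psi)$. Hence, for $u\in\{e_i,u_k\}$ and every edge index $a$,
$$
G_{ij}=-x_i\delta_{ij}+\tilde O(\Psi),\quad u^T(\operatorname{Im}G)u=\tilde O(\Psi),\quad u^Ty_a=\tilde O(n^{-1/2}),\quad u^T\Lambda^{-1}u=O(1). \tag{4}
$$
The last bound uses $\Lambda^{-1}\preceq-\operatorname{Re}G+3\operatorname{Im}G+O(n^{-1/2})$. It also follows that $\|\Lambda^{-1}\|_F=\tilde O(n^{2/3})$.

The bounds (4) persist when boundedly many entries of $M$ are changed by $O(n^{-1/2})$, because (F2) is stable under the resolvent expansion. During such a change the edge eigenvalues move by $\tilde O(n^{-3/2})$.

**Lemma 1.** *Let $\alpha$ be centered and put $T_\alpha=\Lambda^{-1/2}\alpha\Lambda^{-1/2}$. For every unit vector $y$ with $\hat\Pi y=0$,*
$$
|y^T\alpha y|\le C(y^T\Lambda y)^{1/2}. \tag{5}
$$
*Moreover, $\|T_\alpha\|\le C\eta^{-1/2}$ and $\|T_\alpha\|_F^2\le Cn$. For edge indices $a,b$,*
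$$
Q_k(a,b):=y_a^T\Pi_ky_b/\pi_k=\delta_{ab}v_k+\tilde O(\Psi),\qquad|\Lambda^{-1/2}\alpha y_a|\le C. \tag{6}
$$

**Proof.** It suffices to treat a basis of centered vectors. Choose a bounded $w$ with $(S-x^{-2})w=-\alpha$. For small $|t|$ put $x_t=x+tw$ and
$$
\Delta_t=1/x_t+Sx_t=\lambda_*-t\alpha+O(t^2).
$$
The matrix $\Delta_t^{-1/2}H\Delta_t^{-1/2}$ has variance operator $S'=\Delta_t^{-1}S\Delta_t^{-1}$, and $x'=\Delta_tx_t$ solves $1/x'+S'x'=1$. Applying (2) and (F1) to this matrix gives $H\preceq(1+\eta)\Delta_t$. We include this in the good event for all dyadic $|t|\ge\sqrt\eta$. For these $t$,
$$
H+t\alpha\preceq\lambda_*+Ct^2 .
$$

Test this inequality on $y'=y-UU^Ty$. Both $U^Ty$ and $U^TMy$ are $O(n^{-1/2})$, and $U^TMU\succeq0$. Thus $y'^THy'=y'^TMy'\ge y^TMy-C/n$, and so $t\,y^T\alpha y\le y^T\Lambda y+Ct^2$. Taking $|t|\asymp(y^T\Lambda y)^{1/2}$ proves (5).

By (5), the quadratic form of $T_\alpha$ is bounded by $C/t$ on the non-outlier spectral subspace where $\Lambda\ge t^2$. For $t\ge\sqrt\eta$ this subspace has codimension at most $Cnt^3$. Taking $t=\sqrt\eta$, and using $\|\Lambda^{-1/2}\hat\Pi\|\le1$, bounds $\|T_\alpha\|$. By the min–max principle, at most $Cnt^3$ eigenvalues of $T_\alpha$ exceed $C/t$ in modulus. Summing over dyadic $t$ bounds $\|T_\alpha\|_F^2$.

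Finally, $\Pi_k-\pi_kv_kI$ is centered, and $\Lambda^{-1/2}\alpha y_a=T_\alpha\Lambda^{1/2}y_a$. With polarization, these give (6). ∎

### 7.2 Eigenvalue gaps and derivatives

**Lemma 2.** *For $a\le r+1$ and $\epsilon=n^{-3/4}$, we have $\mathbb E(\lambda_a-\lambda_{a+1}+\epsilon)^{-1}=\tilde O(n^{2/3})$.*

**Proof.** Let $\Phi(M)$ be the sum of the top $d_0+a$ eigenvalues, and let $\Pi$ be the corresponding projection. Resample one entry $H_{ij}$, $i<j$, and let $V$ be the resulting change in $M$. For $b\le a$ put
$$
P_b=\sum_{c>a}\frac{y_cy_c^T}{\lambda_b-\lambda_c+\epsilon},\qquad w_b=P_bVy_b .
$$
Since $0\preceq P_b\preceq C\Lambda^{-1}+C\epsilon^{-1}\eta\operatorname{Im}G$, the entries of $P_b$ are bounded. Hence the entries of $w_b$ are $\tilde O(n^{-1})$, and $|w_b|^2=\tilde O(\epsilon^{-1}n^{-2})=\tilde O(n^{-5/4})$.

Apply Ky Fan's maximum principle to the span of the outlier eigenvectors and the vectors $y_b+w_b$. Expanding the inverse Gram matrix gives
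$$
\Phi(M+V)-\Phi(M)\ge\operatorname{tr}V\Pi+\sum_{b\le a}\big[2w_b^TVy_b-w_b^T(\lambda_b-M)w_b\big]-\tilde O(n^{-5/2}).
$$
Each bracket is at least $(Vy_b)^TP_bVy_b$. Comparing eigenvalues shows that
$$
P_b\succeq-\operatorname{Re}G-2\operatorname{Im}G+1_{b=a}\frac{y_{a+1}y_{a+1}^T}{\lambda_a-\lambda_{a+1}+\epsilon}.
$$

Now take expectations and sum over $i<j$. The left side has mean zero. Given $M$, the entry $V_{ij}$ has mean $-H_{ij}$ and second moment $s_{ij}/n+H_{ij}^2$. The right side has three contributions.

The linear term gives $-\sum_{i\ne j}H_{ij}\Pi_{ij}\ge-a\lambda_*-\tilde O(\Psi)$. Here we used $y_b^THy_b\le\lambda_b$ and $\operatorname{tr}H\hat\Pi=\tilde O(n^{-1/2})$.

By (4) and (6), the resolvent terms give
$$
2\sum_{b\le a}\sum_iy_b(i)^2(Sx)_i+\tilde O(\Psi)=2a(v,Sx)+\tilde O(\Psi).
$$
By (1), $(v,Sx)=(v,1/x)=\lambda_*/2$. So the first two contributions cancel up to $\tilde O(\Psi)$.

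The last contribution is at least $[Cn(\lambda_a-\lambda_{a+1}+\epsilon)]^{-1}$, because
$$
\sum_{i<j}\big(y_a(i)y_{a+1}(j)+y_a(j)y_{a+1}(i)\big)^2=1-o(1).
$$
Its expectation is therefore $\tilde O(\Psi)$. ∎

We now remove small gaps with a cutoff. Take smooth $[0,1]$-valued functions $\chi_0$ and $\chi_1$. Let $\chi_1$ equal $1$ on $[-1,1]$ and vanish outside $[-2,2]$. Let $\chi_0$ equal $1$ below $5/4$ and vanish above $3/2$. With $g=\varphi^{-C_0}n^{-2/3}$, put
$$
\chi=\prod_{a\le r+1}\chi_0\Big(\operatorname{tr}\chi_1\big((M-\lambda_a)/g\big)\Big).
$$
On the support of $\chi$, each $\lambda_a$ with $a\le r+1$ is at distance at least $g$ from all other eigenvalues. Thus $\chi$ is smooth. For large $C_0$, Lemma 2 gives $\mathbb P(\chi=1)\to1$.

Let $y=(y_1,\dots,y_r)$ and $Y=\sqrt n\,y$. Let $\check X$ have rows $\check\nu_{\tau_i}^T$, and put
$$
\xi=\sqrt n(\tilde X-X)=M\hat\Pi\check X-\sqrt nX=H\check X-M(I-\hat\Pi)\check X .
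$$
The last term has Frobenius norm $O(1)$, so the rows of $\xi$ and $Y$ are $\tilde O(1)$. In proving Theorem 1 we may take $z_i=(\Sigma_k^{-1/2}\xi_i,\ v_k^{-1/2}Y_i)$, since this changes each row by $\tilde O(\eta)$. For $a\le r$, let $R_a$ be the pseudoinverse of $\lambda_a-M$.

**Lemma 3.** *The following hold on the support of $\chi$.*

*a) For centered $\alpha$,*
$$
(R_a)_{ij}=x_i\delta_{ij}+\tilde O(\Psi),\qquad\|\Lambda R_a-I\|_F=\tilde O(1),\qquad n^{-1}\operatorname{tr}\alpha R_a=(\alpha,x)+\tilde O(\Psi^2).
$$

*b) Let $\Gamma$ be symmetric and supported on a set $\mathcal I$ of boundedly many vertices. Each fixed-order derivative at $\Gamma=0$ of $(\xi_{\mathcal I},Y_{\mathcal I},\chi)(M+\Gamma)$ is within $\tilde O(\Psi)$ of the same derivative of*
$$
\big(\xi_{\mathcal I}+\Gamma\check X_{\mathcal I},\ \ (I-x\Gamma)^{-1}Y_{\mathcal I},\ \ \chi\big). \tag{7}
$$
*This remains true after boundedly many entries of $M$ are changed by $O(n^{-1/2})$.*

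**Proof.** a) Comparing eigenvalues gives $|R_a+\operatorname{Re}G|\preceq\tilde O(1)\operatorname{Im}G$. Away from the outliers it also gives $|\Lambda R_a-I|\preceq\tilde O(\eta)\Lambda^{-1}$. These prove the first two claims.

Let $e$ be the vector of block averages of $G^0_{ii}+x_i$. Linearizing (F3) gives $(S-x^{-2})e=\tilde O(\Psi^2)$, so $(\alpha,e)=\tilde O(\Psi^2)$. By (3), passing from $G^0$ to $G$ changes the normalized trace by $O(n^{-1}\|G^0U\|^2)=\tilde O(\Psi^2)$. By (5) and (F1), passing from $-\operatorname{Re}G$ to $R_a$ changes it by at most
$$
\tilde O(\eta/n)\big(1+\operatorname{tr}\Lambda^{-3/2}\big)=\tilde O(\eta).
$$

b) Let $\delta$ be the change in $\lambda_a$. Normalize the perturbed eigenvector $\tilde y$ by $y_a^T\tilde y=1$, and put $R(\delta)=(I+\delta R_a)^{-1}R_a$. Then
$$
\tilde y=y_a+R(\delta)\Gamma\tilde y,\qquad\delta=y_a^T\Gamma\tilde y,\qquad|\tilde y|^2=1+\tilde y^T\Gamma R(\delta)^2\Gamma\tilde y .
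$$
By (4), $(R_a^m)_{ij}=\tilde O(\eta^{1-m}\Psi)$ for $m\ge2$. By induction on the order, the Taylor coefficients of $\tilde y_{\mathcal I}$ are $\tilde O(n^{-1/2})$ and those of $\delta$ are $\tilde O(n^{-1})$. Those of $(R(\delta)-R_a)_{ij}$ and of $|\tilde y|^2-1$ are $\tilde O(\Psi^2)$. The first estimate in a) now proves the claim for $Y$.

For $\chi$, express $\operatorname{tr}\chi_1((M-\lambda)/g)$ by the Helffer–Sjöstrand formula, with an almost analytic extension of high order. The resolvents that occur satisfy $|M-w|^{-1}\preceq C\eta|\operatorname{Im}w|^{-1}\Lambda^{-1}$. By (4), derivatives in the entries are therefore $\tilde O(g\Psi/\eta)=\tilde O(\Psi)$. Each derivative in $\lambda$ costs $\tilde O(1/\eta)$ and is accompanied by a derivative of $\lambda_a$, which is $\tilde O(1/n)$. This proves the claim for $\chi$.

For $\xi$, note that the outlier gap is of order $\sqrt n$ and $|\hat\Pi e_i|=O(n^{-1/2})$. Hence all derivatives of $\hat\Pi$ have norm $O(1/n)$. The rows of $M$ have bounded norm, so the derivatives of $\xi_{\mathcal I}$ are those of $\Gamma(\hat\Pi\check X)_{\mathcal I}$, up to $O(n^{-1/2})$. Finally,
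$$
(I-\hat\Pi)U=(I-\hat\Pi)(MU-HU)\Theta^{-1}
$$
has rows $\tilde O(1/n)$. Thus $(\hat\Pi\check X)_i=\check X_i+\tilde O(n^{-1/2})$. All bounds used in b) are stable under the stated changes of entries. ∎

Below we vary only one or two entries at a time. On the resulting segment or square, either $\chi$ vanishes identically or the relevant gaps stay open. In the latter case we choose the eigenvectors continuously and then multiply them by the random signs. Derivatives and differences are understood in this sense.

### 7.3 Moments of degree at most two

We consider two kinds of matrices,
$$
W=\chi\,\Pi_k\,y\,\omega\,u_l^T\qquad\text{and}\qquad W=\chi\,\theta\,y\,\mathsf Cy^T. \tag{8}
$$
Here $\omega\in\mathbb R^r$ is a unit vector, $\theta\in\mathbb R^{K_0}$ is bounded, and $\mathsf C$ is symmetric with $\|\mathsf C\|_F\le1$. All three are deterministic. Put $V_{ij}=s_{ij}(W_{ij}+W_{ji})/n$, and let $J$ be the differential of $M\mapsto V$ on symmetric matrices.

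**Lemma 4.** $\mathbb E(\operatorname{tr}HW-\operatorname{tr}J)^2\le C/n+C\,\mathbb E|\operatorname{tr}J^2|$.

**Proof.** For $e=\{i,j\}$ put $f_e=W_{ij}+W_{ji}$ and $p_e=\mathbb EA_e$. Define
$$
\nabla_ef=\sqrt n\,(f|_{A_e=1}-f|_{A_e=0}),\qquad f_e^\circ=(1-p_e)f_e|_{A_e=1}+p_ef_e|_{A_e=0}.
$$
Checking both values of $A_e$ gives $H_ef_e=(s_e/n)\nabla_ef_e+H_ef_e^\circ$. Since $f_e^\circ$ does not depend on $A_e$,
$$
\mathbb E\Big(\sum_eH_ef_e^\circ\Big)^2=\sum_e\frac{s_e}n\mathbb E(f_e^\circ)^2+\sum_{e\ne e'}\frac{s_es_{e'}}{n^2}\mathbb E\big[\nabla_{e'}f_e^\circ\,\nabla_ef_{e'}^\circ\big].
$$
The first sum is $O(1/n)$, because $\|W\|_F\le C$ and $f_e^\circ=f_e+\tilde O(n^{-3/2})$.

Let $\sigma=\Psi$ if $e$ and $e'$ are disjoint, and $\sigma=1$ otherwise. Lemma 3b gives
$$
\partial_{e'}f_e=\tilde O(\sigma/n),\qquad\nabla_{e'}f_e^\circ=\partial_{e'}f_e+\tilde O(\sigma n^{-3/2}).
$$
The second sum is therefore $\mathbb E\operatorname{tr}J^2+\tilde O(n^{-7/6})$.

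Next,
$$
\nabla_ef_e=\partial_ef_e+\frac{1-2A_e}{2\sqrt n}\,\partial_e^2f_e+\tilde O(n^{-2}).
$$
After multiplication by $s_e/n$, the first term sums to $\operatorname{tr}J$. For $i\ne j$, (7) shows that $n\partial_e^2f_e$ is $\chi$ times a linear or bilinear form in $Y_i$ and $Y_j$, up to $\tilde O(\Psi)$. The coefficients depend only on the blocks. Block sums of $Y$ are $\tilde O(\sqrt n)$, and $\|A-\mathbb EA\|=O(\sqrt n)$. So the second term contributes $\tilde O(n^{-1}+n^{-1/2}\Psi)$.

Finally, $\sum_eH_ef_e$ counts the diagonal part of $\operatorname{tr}HW$ twice. The same identities, applied to loops alone, show that this part is $\tilde O(1/n)$ in $L^2$. ∎

Write $O_2(t)$ for a variable whose $L^2$ norm is $O(t)$.

**Lemma 5.** *If $\deg p\le2$ and $\mathbf Ep^2\le1$, then $\chi(\langle p\rangle_k-\mathbf Ep)=O_2(n^{-1/2})$.*

**Proof.** We may replace $\xi$ by $H\check X$, since the difference has Frobenius norm $O(1)$. For polynomials in $H\check X$ alone, the claim is a direct variance calculation with independent entries.

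For the other moments we use Lemma 4, with dots denoting differentials. The map $J$ factors through the vectors $w_a=\Lambda^{-1/2}\dot My_a$, where $a$ runs over the edge indices. Indeed,
$$
\dot y_b=\Lambda^{-1/2}(\Lambda R_b)w_b,\qquad\dot\chi=\sum_a\tilde O(1/\eta)\,y_a^T\dot My_a=\tilde O(n^{1/3})|w|.
$$
Hence $J$ and $\tilde J:w\mapsto(\Lambda^{-1/2}\dot Vy_a)_a$ have the same traces of powers.

Call an operator *negligible* if it has rank $\tilde O(1)$ and norm $\tilde O(n^{1/3})$. In both cases of (8) we show that, up to a negligible operator, $n\tilde J$ has blocks
$$
\chi\,\Lambda^{-1/2}m_{ab}\Lambda^{-1/2}(\Lambda R_b),\qquad m_{ab}\in\mathbb R^{K_0}. \tag{9}
$$
It follows that $\operatorname{tr}J=\chi n^{-1}\sum_a\operatorname{tr}m_{aa}R_a+\tilde O(\Psi^2)$.

*Linear case.* Here $nV=\chi s_{kl}(\Pi_ky\omega u_l^T+u_l\omega^Ty^T\Pi_k)$. Differentiating the first $y$ gives (9) with
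$$
m_{ab}=s_{kl}\omega_b(u_l^Ty_a)\Pi_k=\tilde O(n^{-1/2}).
$$
Differentiating the second $y$, or $\chi$, gives a negligible operator, because $|\Lambda^{-1/2}u_l|\le C$ and $\|\Lambda^{-1/2}\|\le n^{1/3}$. Thus $\|\tilde J\|_F=\tilde O(\Psi^2)$. With $\mu_l=\langle\omega^TY\rangle_l$, Lemmas 3a and 4 give
$$
\chi\,u_l^TH\Pi_ky\omega=\chi\,\pi_kx_ks_{kl}\pi_l\mu_l+O_2(n^{-1/2}). \tag{10}
$$

Put $(\mathsf B\mu)_l=\sum_kB_{lk}\pi_k\mu_k$. Sum (10) over $k$, and use the eigenvalue equations and (1). The result is
$$
\chi\,(x^{-1}+\sqrt n\,\mathsf B)\mu=O_2(n^{-1/2}).
$$
The operator $\mathsf B$ is positive semidefinite for $(\cdot,\cdot)$. Therefore
$$
\chi\mu=O_2(n^{-1/2}),\qquad\chi\sqrt n\,\mathsf B\mu=O_2(n^{-1/2}). \tag{11}
$$
This bounds the block means of $Y\omega$. Inserting it in (10) bounds the cross moments of $Y\omega$ with $H\check X$.

*Quadratic case.* Choose $\theta$ with $(\theta,vSv)=0$, and put $N_{kl}=s_{kl}(\theta_k+\theta_l)$. Then $nV=\chi\sum_{k,l}N_{kl}\Pi_ky\mathsf Cy^T\Pi_l$. Extend $\mathsf C$ by zeros to all edge indices. Differentiating the first $y$ gives (9) with
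$$
(m_{ab})_k=\sum_{c,l}\mathsf C_{bc}N_{kl}\pi_lQ_l(c,a)=\mathsf C_{ab}\alpha_k+\tilde O(\Psi),\qquad\alpha=\theta Sv+S(\theta v).
$$
The choice of $\theta$ makes $\alpha$ centered.

Differentiating the second $y$ gives operators built from
$$
\sum_{k,l}N_{kl}(\Lambda^{-1/2}\Pi_ky_c)(\Lambda^{-1/2}\Pi_ly_a)^T .
$$
Split each $\Pi_k$ into $\pi_kv_kI$ and a centered part. The term with two identity parts vanishes, since $\sum N_{kl}\pi_kv_k\pi_lv_l=2(\theta,vSv)=0$. The remaining terms are negligible by (6). So is the term $\dot\chi\sum_b\Lambda^{-1/2}m_{ab}y_b$.

Lemmas 1 and 3a now give
$$
\|n\tilde J\|_F\le\|\mathsf C\|_F\|T_\alpha\|_F+\tilde O(n^{1/3})\le C\sqrt n ,
$$
so $|\operatorname{tr}J^2|\le C/n$.

Put $\bar Q=\sum_{a,b}\mathsf C_{ab}Q(a,b)\in\mathbb R^{K_0}$. Since $m_{aa}$ is centered up to $\tilde O(\Psi)$, Lemma 3a gives
$$
\operatorname{tr}J=\chi\,(\theta,\ xS\bar Q+\bar QSx)+\tilde O(\Psi^2).
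$$
The eigenvalue equations, with (4) and (11), give $\operatorname{tr}HW=\chi\lambda_*(\theta,\bar Q)+O_2(n^{-1/2})$. By Lemma 4 and (1),
$$
\chi\,\big(\theta,\ x(x^{-2}-S)\bar Q\big)=O_2(n^{-1/2}).
$$
For $\theta=v/x$, which is not orthogonal to $vSv$, the left side is exactly zero. The bound therefore holds for every $\theta$. The kernel of $x^{-2}-S$ is spanned by $v$, and $(\bar Q,1)=\operatorname{tr}\mathsf C$. Hence $\chi(\bar Q-v\operatorname{tr}\mathsf C)=O_2(n^{-1/2})$. ∎

### 7.4 Proof of Theorem 1

By Lemma 5 we may take $p$ to be a combination of Hermite polynomials of a single total degree $m\ge3$. Then $z\cdot\nabla p-\Delta p=mp$.

*Step 1: rotations.* Take an ordered triple $\mathbf t$ of vertices in block $k$, written $(1,2,3)$. Let $\Omega$ be the antisymmetric matrix supported on $\mathbf t$ with
$$
(\Omega w)_1=w_2-w_3,\qquad(\Omega w)_2=w_3-w_1,\qquad(\Omega w)_3=w_1-w_2 .
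$$
Conjugating $M$ by $e^{t\Omega}$ fixes $\mathbb EM$ and $\chi$, and multiplies $\xi$ and $Y$ by $e^{t\Omega}$. The generator of this flow is $\mathcal L_{\mathbf t}=\sum_e[\Omega,H]_e\partial_e$. For $F_{\mathbf t}=z_2\cdot\nabla p(z_1)$,
$$
\mathcal L_{\mathbf t}F_{\mathbf t}=(z_3-z_1)\cdot\nabla p(z_1)+z_2^T\nabla^2p(z_1)(z_2-z_3).
$$
Let $\mathcal U$ be the average of this expression over all triples, and let $\hat\Sigma$ be the empirical covariance of $z$ in block $k$. Then
$$
\mathcal U=-m\langle p\rangle_k+\langle z\rangle_k\cdot\langle\nabla p\rangle_k+\operatorname{tr}\big[(\hat\Sigma-I)\langle\nabla^2p\rangle_k\big]+\tilde O(1/n). \tag{12}
$$

*Step 2: approximate invariance.* Let $F$ have all fixed-order derivatives $\tilde O(1)$. Apply the cumulant expansion
$$
\mathbb E[H_eF]=\sum_{q=1}^3\frac{\mathrm{cum}_{q+1}(H_e)}{q!}\,\mathbb E\,\partial_e^qF+\tilde O(n^{-5/2})
$$
to each of the $O(n)$ terms of $\mathcal L_{\mathbf t}F$. For $j\notin\mathbf t$, the three entries $H_{ij}$, $i\in\mathbf t$, have equal variances. Their second-order terms therefore cancel by antisymmetry. We obtain
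$$
\mathbb E\,\mathcal L_{\mathbf t}F=\mathbb E(\mathcal T_{\mathbf t}+\mathcal E_{\mathbf t})F+\tilde O(n^{-3/2}), \tag{13}
$$
where
$$
\mathcal T_{\mathbf t}=\frac1{2n^{3/2}}\sum_{j\notin\mathbf t}s_{k\tau_j}(1-2B_{k\tau_j})\sum_{i,i'\in\mathbf t}\Omega_{i'i}\,\partial_{ij}^2\partial_{i'j}.
$$
The operator $\mathcal E_{\mathbf t}$ collects the fourth cumulants and the entries inside $\mathbf t$. It has constant coefficients whose absolute values sum to $O(1/n)$.

Let $\mathbf t'$ be a triple disjoint from $\mathbf t$. Only the terms of $\mathcal T_{\mathbf t}+\mathcal E_{\mathbf t}$ with $j\in\mathbf t'$ fail to commute with $\mathcal L_{\mathbf t'}$, and their coefficients total $O(n^{-3/2})$. Take $F=\chi^2F_{\mathbf t}F_{\mathbf t'}$. By Lemma 3b, both $F$ and $\mathcal L_{\mathbf t'}F$ have derivatives $\tilde O(1)$. Applying (13) twice gives
$$
\mathbb E\big[\chi^2(\mathcal L_{\mathbf t}F_{\mathbf t})(\mathcal L_{\mathbf t'}F_{\mathbf t'})\big]=\mathbb E\,\mathcal L_{\mathbf t}\mathcal L_{\mathbf t'}F=\mathbb E\,\mathcal T_{\mathbf t'}\mathcal T_{\mathbf t}F+\tilde O(n^{-3/2}).
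$$
Vertices within a block are exchangeable, and a fraction $O(1/n)$ of pairs of triples intersect. Hence
$$
\mathbb E\chi^2\mathcal U^2=\mathbb E\,\mathcal T_{\mathbf t'}\mathcal T_{\mathbf t}F+O(1/n)\,\mathbb E\chi^2(\mathcal L_{\mathbf t}F_{\mathbf t})^2+\tilde O(n^{-3/2}). \tag{14}
$$

*Step 3: two uses of (14).* The right side of (14) is $\tilde O(1/n)$. With (12) and Lemma 5, this shows that $\chi\langle p\rangle_k$ is $\tilde O(n^{-1/2})$ in $L^2$ for every positive Hermite degree.

This has two consequences. First, the two products in (12) are $O_P(n^{-1+o(1)})$. Second, let $P$ be a polynomial of bounded degree in boundedly many rows, with coefficients $\tilde O(1)$. By exchangeability,
$$
\mathbb E\chi^2P=\mathbb E\chi^2\cdot\mathbf EP+\tilde O(n^{-1/2}), \tag{15}
$$
where the rows are independent under $\mathbf E$.

Now evaluate (13) and (14) using Lemma 3b and (15). Let $\bar u=\tilde O(n^{-1/2})$ be the Gaussian expectation of $\mathcal T_{\mathbf t}F_{\mathbf t}$, with derivatives computed from (7). The map (7) acts separately on disjoint sets of vertices, and terms with coinciding vertices form a fraction $O(1/n)$. Thus
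$$
\mathbb E\chi^2\mathcal U=\bar u\,\mathbb E\chi^2+\tilde O(n^{-1/2}\Psi),\qquad\mathbb E\,\mathcal T_{\mathbf t'}\mathcal T_{\mathbf t}F=\bar u^2\,\mathbb E\chi^2+\tilde O(n^{-1}\Psi).
$$
On polynomials of degree $m$, the rotation acts unitarily with frequencies at most $\sqrt3\,m$. So $\mathbf E(\mathcal L_{\mathbf t}F_{\mathbf t})^2\le3m^2\,\mathbf E|\nabla p|^2\le3m^3$, whatever the dimension. We conclude that
$$
\mathbb E\chi^2(\mathcal U-\bar u)^2=O(1/n),\qquad\text{and so}\qquad\langle p\rangle_k=-\bar u/m+O_P(n^{-1/2}).
$$

*Step 4: the value of $\bar u$.* Take $j\notin\mathbf t$ in block $l$, and let $\Gamma$ have entries $\Gamma_{ij}=\Gamma_{ji}=h_i$ for $i\in\mathbf t$. Under (7), $z_i'$ is shifted by $h_ic_l$, where $c_l=\Sigma_k^{-1/2}\check\nu_l$. Each column of $Y_{\mathbf t}$ becomes
$$
Y_{\mathbf t}+x_khY_j+x_kx_lhh^TY_{\mathbf t}+O(|h|^3),
$$
and the cubic term is proportional to $Y_j$. For Gaussian rows, the standardized column is therefore Gaussian with covariance $I+\rho_{kl}hh^T+O(|h|^4)$.

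It follows that the part of $\mathbf EF_{\mathbf t}$ that is cubic in $h$ is $\mathbf E\,\mathcal K_l(\sum_ih_i\nabla_{z_i})F_{\mathbf t}$, where
$$
\mathcal K_l(\nabla)=\tfrac16(c_l\cdot\nabla')^3+\tfrac12\rho_{kl}(c_l\cdot\nabla')|\nabla''|^2 .
$$
Exactly one derivative must fall on $z_2$, so this equals $3h_1^2h_2\,\mathbf E\,\mathcal K_l(\nabla)p$. Since $\Omega_{21}=-1$,
$$
\bar u=-3n^{-1/2}\sum_l\pi_ls_{kl}(1-2B_{kl})\,\mathbf E\,\mathcal K_l(\nabla)p .
$$
This vanishes unless $m=3$. The first term of $\mathcal K_l$ contributes $O(n^{-1/2})$. Gaussian integration by parts turns the second into the correction stated in Theorem 1. ∎

### 7.5 Proof of Theorem 2

First let $d\ge d_0$. Replace the rows by $(\sqrt n\tilde X_i,\ n^{1/4}\lambda_*^{-1/2}\hat Y_i)$. On the good event this is an invertible linear map. It preserves $\mathcal F_{d,K}$ with its constraints, and shifts all log-likelihoods equally.

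Let $\phi_k$ be the density of $N((\sqrt n\nu_k,0),\ \Sigma_k\oplus v_kI)$. Let $\ell_0$ be the sum over rows of $\log(\pi_{\tau_i}\phi_{\tau_i})$. It suffices to prove the expansion with $\ell_0$ in place of $\ell(d_0,K_0)$.

Put $r'=D-d$, $q=(|z_{>d}|^2-r')/\sqrt{2r'}$ and $T=(z_{\le d},q)$. We omit $q$ if $r'=0$. Under $\mathbf E$, the variable $|z_{\le d}|^2+|q|$ has an exponential moment bounded uniformly in $r'$. Norms of functions below are Gaussian $L^2$ norms.

In block $k$ put $t=\beta_k^Tz'/|\beta_k|$ and $\epsilon_k=\sqrt{\gamma_kr'/n_k}$, with $t=0$ if $\beta_k=0$. Apply Theorem 1 to an orthonormal basis of the polynomials in $T$ of degree at most $N'$. For all such polynomials simultaneously,
$$
\langle p\rangle_k-\mathbf Ep=\mathbf E[p\psi_k],\qquad\|\psi_k-\epsilon_ktq\|=o_P\big(\sqrt{\log n/n}\big). \tag{16}
$$
By the subsequence criterion for convergence in probability, we may assume that this bound holds almost surely for every $N'$. We may also assume that $r'$ is constant or tends to infinity.

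The rest of the argument is deterministic. In each block, the empirical law of $T$ converges with all its moments to the limit of its law under $\mathbf E$. In particular, $\max_i|T_i|\le n^{1/10}$ for large $n$.

*Step 1: a competitive fit is close to the truth.* Let $f\in\mathcal F_{d,K}$ have log-likelihood at least $\ell_0-o(n)$. Bound $f$ by its largest component, separately in the first $d$ and the last $r'$ coordinates. The average of $\log(f/\phi_{\tau_i})$ is then at most
$$
\big(C-\tfrac12\log\det\tilde\Sigma_1-C^{-1}\operatorname{tr}\tilde\Sigma_1^{-1}\big)+r'\big(C-\tfrac12\log\sigma_1^2-C^{-1}\sigma_1^{-2}\big).
$$
This uses the covariance constraint. It also uses the fact that, in the first $d$ coordinates, any $n_1/K$ rows of block 1 have scatter matrix at least $(n/C)I$ about any point. That holds because their limit law has a density.

The first bracket is bounded above, so $\sigma_j\asymp1$ for all $j$. Put $\varrho=v_k/\sigma_j^2$ and $\vartheta_{jk}=(1-\varrho)\sqrt{r'/2}$. In the last $r'$ coordinates, the log-ratio of component $j$ to $\phi_k$ is
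$$
\vartheta_{jk}q+\tfrac12r'(\log\varrho+1-\varrho)\le\vartheta_{jk}q-\vartheta_{jk}^2/C\le Cq^2 .
$$
These coordinates thus contribute at most $C$ on average, which forces $\tilde\Sigma_j\asymp I$. The full log-ratio is then at most
$$
C(1+|T|^2)-C^{-1}\big(|\mu_j-(\sqrt n\nu_k,0)|^2+\vartheta_{jk}^2\big). \tag{17}
$$

Pass to a subsequence on which the $w_j$ and $\tilde\Sigma_j$ converge, and each pair $(\mu_j-(\sqrt n\nu_k,0),\ \vartheta_{jk})$ converges or tends to infinity. In the convergent case, *attach* component $j$ to block $k$. A component is attached to at most one block.

The ratio $f/\phi_k$ converges locally uniformly to a function $F_k(T)$, and $\sum_k\mathbf EF_k\le1$. By (17), Fatou's lemma and Jensen's inequality,
$$
0\le\sum_k\pi_k\mathbf E\log(F_k/\pi_k)\le\log\sum_k\mathbf EF_k\le0 .
$$
Hence $F_k\equiv\pi_k$. Since $w_j\ge1/L$, every component is attached to a block. By linear independence of distinct exponential densities, its ratio to the corresponding $\phi_k$ tends to $1$.

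This is impossible if $K<K_0$. It is also impossible for a member of $\mathcal F_{d,K}\subset\mathcal F_{d_0,K}$ with $d<d_0$, because its means lie in a proper subspace while the $\nu_k$ span $\mathbb R^{d_0}$. Such models therefore lose order $n$, which gives the second assertion of the theorem.

*Step 2: local expansion.* Let $f_k$ be the normalized mixture of the components attached to block $k$, and put $h_k=\log(f_k/\phi_k)$. By (17), the other components make an exponentially small relative contribution at the rows of block $k$. The total weights of the blocks are optimal at $\pi$. So the log-likelihood of $f$ is at most
$$
\ell_0+\sum_kn_k\langle h_k\rangle_k+o(1).
$$

Fix $k$ and write $h=h_k=\log\sum_j\bar w_je^{g_j}$. Each $g_j$ is a quadratic polynomial in $z_{\le d}$ plus a multiple of $q$. Let $\delta\to0$ be the largest absolute coefficient. We claim that, for a fixed integer $N_0$,
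$$
\|h\|\ge\delta^{N_0}/C. \tag{18}
$$

Each moment of $T$ under $f_k$ is within $C\|h\|$ of its value under $\phi_k$. The moments of $z_{\le d}$ are polynomials in the weights, means and covariances. By Hilbert's basis theorem, finitely many of them characterize the standard Gaussian within this family. As the weights are bounded below, such a mixture is standard Gaussian only if all its components are. The Łojasiewicz inequality therefore bounds the deviations of the means and covariances by a power of $\|h\|$.

For the remaining parameter, write $\sigma_j^2/v_k=1+a_j\sqrt{2/r'}$. The first two moments of $q$ under $f_k$ are
$$
\sum_j\bar w_ja_j\qquad\text{and}\qquad1+2\sqrt{2/r'}\sum_j\bar w_ja_j+(1+2/r')\sum_j\bar w_ja_j^2 .
$$
Thus $a_j^2\le C\|h\|$, which completes the proof of (18).

The map $(g_j)\mapsto\log\sum\bar w_je^{g_j}$ has bounded derivatives of every positive order. With $N=2N_0+1$, Taylor's theorem shows that $h$ is a polynomial in $T$ of bounded degree, plus $O(\delta^N(1+|T|)^{2N})$. By (18), $\delta^N=o(\|h\|^2)$.

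Gaussian hypercontractivity then gives $\mathbf Eh^6\le C\|h\|^6$. Expanding $\mathbf Ee^h=1$ yields $\mathbf Eh=-(\frac12+o(1))\|h\|^2$. Combining this with (16),
$$
\langle h\rangle_k=\mathbf E[h\psi_k]-\big(\tfrac12+o(1)\big)\|h\|^2 . \tag{19}
$$

*Step 3: upper bound.* By (19) and the Cauchy–Schwarz inequality,
$$
2n_k\langle h\rangle_k\le(1+o(1))\,n_k\|\psi_k\|^2=\gamma_kr+o(r+\log n).
$$
If only one component is attached to block $k$, then $h$ is a quadratic polynomial in $z_{\le d}$ plus a multiple of $q$. It is orthogonal to $tq$, and the bound improves to $o(\log n)$. At most $K-K_0$ blocks receive more than one component. This proves the upper bound.

*Step 4: lower bound.* If $r$ is bounded, use $\sum_k\pi_k\phi_k$. Otherwise consider a block with $\lim\gamma_k>0$. Put $a=\epsilon_k^{1/3}$, and replace $\phi_k$ by the density proportional to
$$
\phi_k\,e^{-a^2t^2/2}\cosh(at+a^2q).
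$$
This is a mixture of two Gaussians of the permitted form. Their weights tend to $1/2$, and their covariances tend to that of $\phi_k$. Since $\log\cosh u=u^2/2+O(u^4)$,
$$
h=\epsilon_ktq+O\big(a^4(1+|T|)^4\big).
$$
By (19), $2n_k\langle h\rangle_k=\gamma_kr+o(r+\log n)$.

Make this replacement in up to $K-K_0$ such blocks, taking the largest $\gamma_k$ first. Duplicate components if necessary to reach $K$. The constraints hold for large $L$, and the log-likelihood is at least $\ell_0+\sum_kn_k\langle h_k\rangle_k$. This matches the upper bound. ∎
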